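\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\def\O{\Omega}\def\n{\nabla}\def\e{\varepsilon}
\def\R{\mathbb R}\def\V{\mathcal V}\def\1{\mathds 1}

\begin{document}
\title{Rigidity of static optimal controls\\ \&\\ Failure of the exact turnpike property for a bilinear heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the maximisation of the final mass $\int_\O y(T,\cdot)$ for the equation $\partial_ty-\Delta y=\V y$ with Dirichlet boundary conditions, under $L^\infty$ and $L^1$ constraints on $\V(t,\cdot)$. In a ball, with a radially non-increasing initial datum, a time-independent control is optimal. In other domains, Mazari and Ruiz-Balet proved a turnpike estimate, which says that optimal controls are nearly time-independent. We ask whether they can be exactly so. We prove that if an optimal control is static on a terminal time interval, however short, then the domain is a ball. This holds in every dimension $d\geq2$, for every horizon, initial datum and volume constraint, with no assumption on the optimal set. As a consequence, in any other domain static controls lose a fraction of the optimal value that is bounded below uniformly in the initial datum and in $T\geq 1$. Finally, for symmetric configurations such as ellipsoids, and for large volume constraints in general domains, we show that outside of the ball optimal controls do not rest at intermediate times either.
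\end{abstract}

\section{Introduction}
\subsection{General setting and structure of the article}

A population diffuses in a habitat $\O$ and grows where resources are available. The amount of resources is fixed, but they can be moved at no cost. The purpose of this article is to determine the habitats in which nothing is gained by moving them. Three topics meet in this question.

\paragraph{Static optimal controls}
The comparison results of Alvino, Lions and Trombetti \cite{ALT} show that, in a ball and for radially non-increasing data, it is optimal to leave the resources in a concentric ball at all times. Quantitative versions for controls acting as source terms are given in \cite{Mazari}. For general domains, Mazari and Ruiz-Balet \cite{MRB} obtained an integral turnpike estimate, which they present as a weaker substitute for the theorem of \cite{ALT}, symmetrisation being no longer available. This leaves open whether only the method breaks down outside of the ball, or the conclusion as well. We are not aware of any work on this converse question.

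\paragraph{The exact turnpike property}
Turnpike theorems bound from above the distance between a time-dependent optimal control and a static one; see the survey \cite{TZ} and, for shape controls, \cite{LTZ}. The turnpike is called \emph{exact} when this distance vanishes on a time interval. This happens for some finite-dimensional problems that are affine in the control \cite{FG}, and for non-smooth tracking terms \cite{GSZ}. Our equation is affine in the control and the criterion has no control cost, so exactness cannot be ruled out beforehand.

\paragraph{Stationary isothermic surfaces}
Alessandrini \cite{Al} and Magnanini and Sakaguchi \cite{MS} characterised the ball by the existence of level surfaces of a caloric function that do not move in time. The results closest to ours are those in which this surface is an interface \cite{MPS,CMS,KS}. From \cite{MPS,CMS} we borrow the idea of reading the mean curvature in a short-time expansion. Two features prevent us from applying these results. First, optimality only makes the \emph{product} of a forward and a backward solution constant on the interface, and the forward solution has an arbitrary initial datum. Second, the interface has no known regularity; even for elliptic bilinear problems this is a delicate matter \cite{FMP}. Bucur and Fragal\`a \cite{BF} have proved rigidity theorems for measurable sets with constant nonlocal curvature, but in our case the nonlocal curvature is constant only up to an unknown function and a remainder.

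\paragraph{Structure of the article}
\begin{itemize}
\item In Subsection \ref{Su:Main} we state the problem and our three theorems.
\item Section \ref{Se:Rigid} contains the proof of the rigidity result, Theorem \ref{Th:Rigid}.
\item Sections \ref{Se:Gap} and \ref{Se:Never} contain the proofs of Theorems \ref{Th:Gap} and \ref{Th:Never}.
\item Two boundary estimates are proved in the Appendix.
\end{itemize}

\subsection{Presentation of the problem and main results}\label{Su:Main}
\subsubsection{The control problem \& the rigidity theorem}

Throughout, $d\geq2$ and $\O\subset\R^d$ is a bounded connected open set with $\mathscr C^2$ boundary. Given $V_0\in(0,|\O|)$ and $T>0$, let
\[
\mathcal M:=\Big\{V\in L^\infty(\O):\ 0\leq V\leq1,\ \int_\O V=V_0\Big\},
\]
and let $\mathcal M_T$ be the set of measurable $\V=\V(t,x)$ such that $\V(t)\in\mathcal M$ for a.e. $t\in(0,T)$. An \emph{initial datum} is a function $y_0\in L^\infty(\O)$ with $y_0\geq0$, $y_0\neq0$. The state $y$ solves
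\begin{equation}\label{Eq:State}
\partial_ty-\Delta y=\V y\ \text{ in }(0,T)\times\O,\qquad y=0\ \text{ on }\partial\O,\qquad y(0)=y_0,
\end{equation}
and the problem studied in \cite{MRB} is
\begin{equation}\tag{$\mathbf P_T$}\label{PT}
\boxed{\ \max_{\V\in\mathcal M_T}J_T(y_0;\V),\qquad J_T(y_0;\V):=\int_\O y(T,x)\,dx.\ }
\end{equation}
Maximisers exist by the direct method. A control is \emph{static} on a non-empty open interval $I$ if it equals a fixed $V\in\mathcal M$ for a.e. $t\in I$. Our first question is
\begin{equation}\tag{$\mathbf Q_1$}
\text{\emph{In which domains can a solution of \eqref{PT} be static?}}
\end{equation}

\begin{theorem}\label{Th:Rigid}
Assume that, for some $V_0$, some initial datum and some $0<\tau\leq T$, a solution of \eqref{PT} is static on $(T-\tau,T)$. Then $\O$ is a ball. Moreover, for $t\in(T-\tau,T)$ the control is the characteristic function of the concentric ball $B$ of volume $V_0$, and $y(t,\cdot)$ is constant on $\partial B$.
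\end{theorem}

Together with \cite{ALT}, this shows for instance that, for $y_0=1$ and any given $T$ and $V_0$, problem \eqref{PT} has a static solution if and only if $\O$ is a ball.

\begin{remark}[Comment on the criterion]
Let $\lambda(V)$ be the first Dirichlet eigenvalue of $-\Delta-V$, let $\overline\lambda:=\min_{\mathcal M}\lambda$ and let $\mathcal I^*$ be the set of minimisers. Every control satisfies $\|y(T)\|_{L^2}\leq e^{-\overline\lambda T}\|y_0\|_{L^2}$. Equality holds if $\V\equiv V^*\in\mathcal I^*$ and $y_0$ is the associated eigenfunction. Thus, if the mass is replaced by the $L^2$ norm, static optimal controls exist in \emph{every} domain.
\end{remark}

\subsubsection{Consequences for the turnpike phenomenon}

Under regularity and coercivity assumptions on the elements of $\mathcal I^*$, it is proved in \cite[Theorem 2]{MRB} that the solutions $\V_T^*$ of \eqref{PT} satisfy
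\begin{equation}\label{Eq:MRB}
\int_0^T\operatorname{dist}_{L^1}(\V_T^*(t),\mathcal I^*)^2\,dt\leq M,
\end{equation}
with $M$ independent of $T$. This suggests a second question:
\begin{equation}\tag{$\mathbf Q_2$}
\text{\emph{Are static controls at least asymptotically optimal as $T\to\infty$?}}
\end{equation}

\begin{theorem}\label{Th:Gap}
Assume that $\O$ is not a ball, and let $\tau>0$. There exists $c=c(\O,V_0,\tau)>0$ such that, for every $T\geq\tau$, every initial datum and every solution $\V_T^*$ of \eqref{PT}:
\begin{enumerate}
\item $J_T(y_0;\V)\leq(1-c)J_T(y_0;\V_T^*)$ for every $\V\in\mathcal M_T$ that is static on $(T-\tau,T)$;
\item $\int_{T-\tau}^T\|\V_T^*(t)-V\|_{L^1}^2\,dt\geq c$ for every $V\in\mathcal M$.
\end{enumerate}
\end{theorem}

In particular, when $\mathcal I^*$ is a singleton, \eqref{Eq:MRB} has a matching lower bound for $T\geq1$ unless $\O$ is a ball. These results concern the end of the time interval, and so there remains the question of exactness:
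\begin{equation}\tag{$\mathbf Q_3$}\label{Q3}
\text{\emph{Can an optimal control rest for a while, and then move again?}}
\end{equation}
We answer it in two situations. In the first one we assume that, $y_0$ being extended by zero,
\begin{equation}\tag{$\mathbf{Sym}$}\label{Sym}
\text{$\1_\O$ and $y_0$ are even in each $x_i$ and non-increasing in each $|x_i|$.}
\end{equation}
An example is an ellipsoid with $y_0=1$.

\begin{theorem}\label{Th:Never}
Assume that $\O$ is not a ball.
\begin{enumerate}
\item Under \eqref{Sym}, for any $V_0$ and $T$, no solution of \eqref{PT} is static on any subinterval of $(0,T)$.
\item For every $t_*>0$ there exists $V_*=V_*(\O,t_*)<|\O|$ such that, if $V_0>V_*$, then for any $T>t_*$ and any initial datum, no solution of \eqref{PT} is static on any subinterval of $(t_*,T)$.
\end{enumerate}
\end{theorem}

The main tool is Proposition \ref{Pr:Analytic}, which is valid in every domain: the optimal set depends analytically on time as long as its boundary is non-degenerate.

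\paragraph{Notational conventions}
\begin{itemize}
\item $\delta:=\operatorname{dist}(\cdot,\partial\O)$, and $S_t$ is the Dirichlet heat semigroup of $\O$.
\item $G_s$ is the heat kernel of $\R^d$, $K_s:=\frac1s\int_0^sG_\sigma\,d\sigma$ and $K:=K_1$. Thus $K_s(h)=s^{-d/2}K(h/\sqrt s)$, and $K$ and $|\n K|$ are integrable, with finite moments of all orders.
\item $W^{1,2}_q$ is the space of functions with one time derivative and two space derivatives in $L^q$.
\end{itemize}

\section{Proof of Theorem \ref{Th:Rigid}: Rigidity of static controls}\label{Se:Rigid}

\subsection{Structure of the proof}
\begin{itemize}
\item \underline{Step 0:} The static control is a characteristic function $\1_E$, and the product of the state and of the adjoint state is constant on the boundary of $E$ at each time.
\item \underline{Step 1:} We expand this relation as $t\to T$.
\item \underline{Step 2:} The expansion forces $E$ to have finite perimeter and constant mean curvature, so that $E$ is a union of balls.
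\item \underline{Step 3:} We propagate the symmetry from $E$ to $\O$.
\end{itemize}

\paragraph{Heuristics for the proof}
If $\partial E$ is smooth with mean curvature $H$, the adjoint state behaves on $\partial E$ like $1+\frac s2-cH(x)s^{3/2}$, where $s=T-t$. The state, on the other hand, does not feel the final time and is analytic in $s$. It cannot compensate for a half-integer power, so $H$ has to be constant.

\subsection{Step 0: Technical preliminaries}

Let $v$ solve \eqref{Eq:State} for some initial datum $v_0$ and some measurable potential with values in $[0,1]$. Then $S_tv_0\leq v(t)\leq e^tS_tv_0$, and $v\in W^{1,2}_q$ away from $t=0$ for every $q<\infty$ \cite[Chapter IV]{LSU}. The following uniform estimate is proved in the Appendix.

\begin{lemma}\label{Le:Unif}
For every $\sigma>0$ there exists $C=C(\O,\sigma)$ such that, for all such $v$ and all $t\geq\sigma$, the function $\hat v:=v(t)/\|v(t)\|_{L^\infty}$ satisfies $\hat v\geq\delta/C$ and $\|\hat v\|_{\mathscr C^{1,1/2}(\overline\O)}\leq C$.
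\end{lemma}

The adjoint state $p$ and the switch function $\rho$ of a control $\V$ are defined by
\[
-\partial_tp-\Delta p=\V p,\qquad p=0\text{ on }\partial\O,\qquad p(T)=1,\qquad\rho:=yp.
\]
For $0<t<T$, the function $\rho(t)$ is continuous, positive in $\O$ and zero on $\partial\O$. As $\O$ is connected, there is a unique $\mu(t)$ such that $|\{\rho(t)>\mu(t)\}|\leq V_0\leq|\{\rho(t)\geq\mu(t)\}|$. It satisfies
\begin{equation}\label{Eq:mu}
\mu(t)>0,\qquad|\mu(t)-\mu(t')|\leq\|\rho(t)-\rho(t')\|_{L^\infty}.
\end{equation}
For a measurable set $E\subset\R^d$ we define the closed set
\[
\Gamma=\Gamma(E):=\{x:\ 0<|E\cap B(x,r)|<|B(x,r)|\text{ for all }r>0\}.
\]
It is the support of the distribution $\n\1_E$.

\begin{lemma}\label{Le:Opt}
Let $\V$ solve \eqref{PT}. For a.e. $t$,
\begin{equation}\label{Eq:Bathtub}
\1_{\{\rho(t)>\mu(t)\}}\leq\V(t)\leq\1_{\{\rho(t)\geq\mu(t)\}}.
\end{equation}
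If $\V$ is static on $I$, then $\V=\1_E$ on $I$ for some $E\Subset\O$, and $\rho(t)=\mu(t)$ on $\Gamma(E)$ for every $t\in I$.
\end{lemma}

\begin{proof}
The derivative of $J_T$ in a direction $k$ is $\iint k\rho$. Take $k=(V-\V)\1_{(t_1,t_2)}$, with $V$ in a countable $L^1$-dense subset of $\mathcal M$. We find that, for a.e. $t$, $\V(t)$ maximises $\int_\O V\rho(t)$ over $\mathcal M$. The bathtub principle gives \eqref{Eq:Bathtub}.

Assume that $\V=V$ on $I$, and that $V$ is not a characteristic function. Then $V\pm h\in\mathcal M$ for some Borel function $h$ that is not a.e. zero. Consider the Brownian motion $(X_t)$ with generator $\Delta$ and initial measure $y_0\,dx$. Restrict its law to the paths that stay in $\O$ up to time $T$, and multiply it by $\exp\int_0^T\V(t,X_t)dt$. By the Feynman--Kac formula, the resulting measure $\mathbb Q$ has marginals $\rho(t)\,dx$, and
\[
J_T(y_0;\V+k)=\int\exp\Big(\int_0^Tk(t,X_t)\,dt\Big)d\mathbb Q.
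\]
For $(t_1,t_2)\subset I$, optimality against $k=\pm h\1_{(t_1,t_2)}$ gives
\[
\int\Big[\cosh\Big(\int_{t_1}^{t_2}h(X_t)\,dt\Big)-1\Big]d\mathbb Q\leq0.
\]
Taking $t_1,t_2$ rational, we see that $\mathbb Q$-a.e. path satisfies $h(X_t)=0$ for a.e. $t\in I$. Thus $\int_I\int_\O|h|\rho=0$, which is absurd.

Hence $V=\1_E$. By \eqref{Eq:mu} and \eqref{Eq:Bathtub}, up to a null set, $E$ lies in a compact subset of $\O$. The last claim follows from \eqref{Eq:Bathtub} and the continuity of $\rho$ and $\mu$.
\end{proof}

\subsection{First step: Expansion at the final time}

From now on $\V=\chi:=\1_E$ on $(T-\tau,T)$. We set
\[
P(s):=p(T-s),\qquad u_s:=K_s*\chi.
\]
Note that $u_s\in\mathscr C^1(\R^d)$, $0\leq u_s\leq1$ and $|\n u_s|\leq Cs^{-1/2}$.

\begin{lemma}\label{Le:Exp}
There exist $a\in\mathscr C^1_c(\R^d)$ and, for small $s>0$, functions $r_s\in\mathscr C^1_c(\R^d)$ and numbers $m(s)$ such that
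\begin{equation}\tag{$\mathbf H$}\label{H}
u_s-a+r_s=m(s)\ \text{ on }\Gamma,\qquad\|r_s\|_{L^\infty}+\sqrt s\,\|\n r_s\|_{L^\infty}\leq Cs.
\end{equation}
\end{lemma}

\begin{proof}
Fix an open set $\omega$ with $E\Subset\omega\Subset\O$. For $q>d$, the operator $\Delta+\chi$ generates an analytic semigroup on $L^q(\O)$, and its domain embeds in $\mathscr C^1(\overline\O)$. Extending the control by $\chi$ after time $T$, we see that
\begin{equation}\label{Eq:yAn}
t\mapsto y(t)\in\mathscr C^1(\overline\O)\text{ is real analytic on }(T-\tau,+\infty).
\end{equation}
With $a:=\partial_ty(T)/y(T)$, this gives $y(T-s)/y(T)=1-sa+O(s^2)$ in $\mathscr C^1(\overline\omega)$.

Next, for $\eta\in\mathscr C_c^\infty(\O)$ we have, in $\R^d$,
\[
(\partial_s-\Delta)(\eta P)=\eta\chi P+P\Delta\eta-2\n\cdot(P\n\eta),
\]
and $0\leq P\leq e^s$. By Duhamel's formula,
\begin{equation}\label{Eq:Duhamel}
P(s)=1+\int_0^sG_{s-\sigma}*\big(\eta\chi P(\sigma)\big)\,d\sigma+O(e^{-c/s})
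\end{equation}
in the $\mathscr C^1$ norm on any compact subset of the interior of $\{\eta=1\}$. Take $\eta=1$ near $\overline\omega$. We first get $|P(s)-1|\leq Cs$ on $\overline\omega$. Inserting this in \eqref{Eq:Duhamel} and using $\|\n G_\sigma\|_{L^1}\leq C\sigma^{-1/2}$, we obtain
\[
P(s)=1+su_s+R_s,\qquad|R_s|+\sqrt s\,|\n R_s|\leq Cs^2\ \text{ on }\overline\omega.
\]
Multiplying the two expansions yields
\[
\frac{\rho(T-s)}{y(T)}=1+s\,(u_s-a+r_s)\ \text{ on }\overline\omega,
\]
where $r_s$ obeys the bounds in \eqref{H}. By Lemma \ref{Le:Opt}, $\rho(T-s)$ is constant on $\Gamma$, and hence so is its limit $y(T)$. It remains to multiply $a$ and $r_s$ by a cut-off function supported in $\omega$ and equal to $1$ near $\Gamma$.
\end{proof}

\subsection{Second step: An Alexandrov theorem for the condition \eqref{H}}

We use the following theorem of Delgadino and Maggi \cite[Theorem 1]{DM}. Let $E\subset\R^d$ have finite perimeter and finite positive volume, with reduced boundary $\partial^*E$ and outer normal $\nu$. Assume that, for some $H\in\R$ and all $\xi\in\mathscr C_c^\infty(\R^d;\R^d)$,
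\begin{equation}\label{Eq:CMC}
\int_{\partial^*E}\big(\n\cdot\xi-\nu\cdot D\xi\,\nu\big)=H\int_{\partial^*E}\xi\cdot\nu.
\end{equation}
Then, up to a null set, $E$ is a finite union of disjoint open balls of equal radii.

We do not know beforehand that our set has finite perimeter. This will come from a Pohozaev-type identity.

\begin{proposition}\label{Pr:Alex}
Let $E\subset\R^d$ be a bounded measurable set with $|E|>0$ that satisfies \eqref{H}. Then, up to a null set, $E$ is a finite union of balls with disjoint closures.
\end{proposition}

\begin{proof}
\underline{1. Two identities.} We first claim that
\begin{equation}\label{Eq:Div}
\int_E\n\cdot F=0\quad\text{whenever }F\in\mathscr C^1(\R^d;\R^d)\text{ vanishes on }\Gamma.
\end{equation}
We may assume that $F$ has compact support. Let $f$ be one of its components. The Lipschitz function $f_\e:=\operatorname{sgn}(f)(|f|-\e)_+$ has compact support disjoint from $\Gamma$, so that $\int_E\n f_\e=0$. Since $\n f=0$ a.e. on $\{f=0\}$, we have $\n f_\e=\1_{\{|f|>\e\}}\n f\to\n f$ a.e., and \eqref{Eq:Div} follows.

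Let now $\xi\in\mathscr C_c^\infty(\R^d;\R^d)$ or $\xi=\mathrm{Id}$, and define
\begin{align*}
\mathcal D_s(\xi)&:=\int_E\n\cdot\big((1-2u_s)\xi\big),\\
k_s(x,z)&:=\n K_s(x-z)\cdot\big(\xi(x)-\xi(z)\big)+K_s(x-z)\big(\n\cdot\xi(x)+\n\cdot\xi(z)\big).
\end{align*}
The kernel $k_s$ is symmetric and equals $\n_x\cdot(K_s(x-z)\xi(x))+\n_z\cdot(K_s(x-z)\xi(z))$. Hence $\int_{\R^d}k_s(x,z)\,dz=\n\cdot\xi(x)$ and $\int_E\int_Ek_s=2\int_E\n\cdot(u_s\xi)$. Subtracting, we get
\begin{equation}\label{Eq:Sym}
\mathcal D_s(\xi)=\int_E\int_{\R^d\setminus E}k_s=\frac12\iint|\chi(x)-\chi(z)|\,k_s(x,z)\,dx\,dz.
\end{equation}

\underline{2. The function $a$ is constant on $\Gamma$.} The function $g(h):=\|\chi(\cdot+h)-\chi\|_{L^1}$ is bounded and continuous, and $g(0)=0$. By \eqref{Eq:Sym},
\[
|\mathcal D_s(\xi)|\leq C_\xi\int\big(|h||\n K(h)|+K(h)\big)\,g(\sqrt sh)\,dh\underset{s\to0}\longrightarrow0.
\]
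On the other hand, \eqref{H} and \eqref{Eq:Div} give
\[
\mathcal D_s(\xi)=\int_E\n\cdot\big((1-2m(s)-2a+2r_s)\xi\big).
\]
Since $\Gamma\neq\emptyset$, $m$ is bounded. Choose $s_k\to0$ with $m(s_k)\to m_0$, and set $b:=1-2m_0-2a$. Then $\int_E\n\cdot(b\xi)=0$ for all $\xi\in\mathscr C_c^\infty$, hence for all $\xi\in\mathscr C^1_c$. Dividing test fields by $b$, we see that $\n\chi=0$ in $\{b\neq0\}$. Therefore $b=0$ on $\Gamma$, and
\begin{equation}\label{Eq:Half}
u_{s_k}\to\tfrac12\quad\text{uniformly on }\Gamma.
\end{equation}
Since $a$ is constant on $\Gamma$, there are numbers $\kappa(s)$ such that $1-2u_s=\sqrt s\,\kappa(s)+2r_s$ on $\Gamma$. By \eqref{Eq:Div},
\begin{equation}\label{Eq:Key}
\mathcal D_s(\xi)=\sqrt s\,\kappa(s)\int_E\n\cdot\xi+2\int_E\n\cdot(r_s\xi).
\end{equation}

\underline{3. The function $\kappa$ is bounded above.} As $u_s\to\chi$ in $L^1$, \eqref{Eq:Half} implies $|\Gamma|=0$. Since $\chi$ is a.e. constant on each component of $\R^d\setminus\Gamma$, it equals $1$ on one of them. That component contains a ball $B$ whose boundary meets $\Gamma$ at some point $x_0$. Comparing $B$ with its tangent half-space at $x_0$, we get
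\[
u_s(x_0)\geq K_s*\1_B(x_0)\geq\tfrac12-C\sqrt s.
\]
Hence $\kappa(s)\leq C$.

\underline{4. The perimeter is finite.} Let $N(s):=\frac12\int K_s\,g$. From $2s\,\partial_sK_s=-dK_s-h\cdot\n K_s$ and \eqref{Eq:Sym}, we get
\[
\mathcal D_s(\mathrm{Id})=\frac12\int\big(h\cdot\n K_s+2dK_s\big)g=dN(s)-2sN'(s).
\]
By \eqref{Eq:Key}, \eqref{H} and the bound on $\kappa$, this is at most $C\sqrt s$. In other words,
\[
-\big(s^{-d/2}N(s)\big)'\leq Cs^{-(d+1)/2}.
\]
We integrate between $s$ and a fixed small $s_0$. As $d\geq2$, we obtain $N(s)\leq C\sqrt s$. Now $|\n G_{s/4}|\leq Cs^{-1/2}G_{s/2}\leq C's^{-1/2}K_s$ and $\int\n G_{s/4}=0$, so that
\[
\|\n(G_{s/4}*\chi)\|_{L^1}\leq\int|\n G_{s/4}|\,g\leq Cs^{-1/2}N(s)\leq C.
\]
Letting $s\to0$ shows that $\operatorname{Per}(E)<\infty$.

\underline{5. The mean curvature is constant.} We compute the limit of $s^{-1/2}\mathcal D_s$, as is done for the thresholding scheme in \cite{LO}. Set $x=z+\sqrt sh$ in \eqref{Eq:Sym} and use $g(h)\leq|h|\operatorname{Per}(E)$. Up to an error $O(\sqrt s)$, $s^{-1/2}\mathcal D_s(\xi)$ equals
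\[
\frac12\iint\frac{|\chi(z+\sqrt sh)-\chi(z)|}{\sqrt s}\Big(\n K(h)\cdot D\xi(z)h+2K(h)\n\cdot\xi(z)\Big)dz\,dh.
\]
For fixed $h$, the signed difference quotients converge weakly to the measure $h\cdot\n\chi$, and their total variations do not exceed that of the limit. Their absolute values therefore converge weakly to $|h\cdot\nu|\,\mathcal H^{d-1}\llcorner\partial^*E$. Let $c_0:=\int K|h_1|$. For any matrix $A$, an integration by parts gives
\[
\int|h\cdot\nu|\,\n K(h)\cdot Ah\,dh=-c_0(\operatorname{tr}A+\nu\cdot A\nu).
\]
By dominated convergence in $h$,
\[
s^{-1/2}\mathcal D_s(\xi)\underset{s\to0}\longrightarrow\frac{c_0}2\int_{\partial^*E}\big(\n\cdot\xi-\nu\cdot D\xi\,\nu\big).
\]
By the divergence theorem, the last term of \eqref{Eq:Key} is now at most $C_\xi\,s\operatorname{Per}(E)$ in absolute value. Divide \eqref{Eq:Key} by $\sqrt s$. The choice $\xi=\mathrm{Id}$ shows that $\kappa(s)$ converges, and a general $\xi$ then gives \eqref{Eq:CMC}.

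By \cite{DM}, $E$ is a finite union of disjoint open balls. If two of them were tangent, the contact point would belong to $\Gamma$, and $u_s$ would tend to $1$ there. This is excluded by \eqref{Eq:Half}.
\end{proof}

\subsection{Third step: From the symmetry of $E$ to the symmetry of $\O$}

\begin{proof}[Proof of Theorem \ref{Th:Rigid}]
By Lemma \ref{Le:Exp} and Proposition \ref{Pr:Alex}, we may write $E=B_1\cup\dots\cup B_n$, where the balls $B_i\Subset\O$ have centres $x_i$ and disjoint closures. Fix $B=B_i$, a slightly larger concentric ball $B'\Subset\O$ that meets no other $B_j$, and a rotation $\mathcal R$ about $x_i$. For $x\in B'$, set $D(s,x):=P(s,x)-P(s,\mathcal Rx)$.

Apply \eqref{Eq:Duhamel} with $\eta$ supported in $B'$ and equal to $1$ near $\overline B$. This gives
\[
D(s)=\int_0^sG_{s-\sigma}*\big(\1_BD(\sigma)\big)\,d\sigma+O(e^{-c/s})\quad\text{on }\overline B.
\]
By Gr\"onwall's lemma, $D(s)=O(e^{-c/s})$ on $\overline B$. For $x\in\partial B$ and $s\in(0,\tau)$, the equality $\rho(T-s,x)=\rho(T-s,\mathcal Rx)$ reads
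\begin{equation}\label{Eq:Rot}
\big(y(T-s,x)-y(T-s,\mathcal Rx)\big)P(s,x)=-y(T-s,\mathcal Rx)\,D(s,x).
\end{equation}
Thus $y(T-s,x)-y(T-s,\mathcal Rx)$ vanishes to infinite order at $s=0$. By \eqref{Eq:yAn}, it vanishes identically. Hence $y(t)$ is constant on $\partial B$ and, by \eqref{Eq:Rot} again, $D=0$ on $(0,\tau)\times\partial B$.

In $B$, the function $D$ solves $\partial_sD-\Delta D=D$ with zero initial and boundary data, so it vanishes there. Consequently $\partial_sD-\Delta D=\1_BD=0$ in $(0,\tau)\times B'$. Caloric functions are analytic in space, so $D=0$ in $B'$. We have proved that $P(s)$ is radial about $x_i$ in $B'$.

Fix $s\in(0,\tau)$. The open set $\O\setminus\overline E$ is connected because $d\geq2$, and $P(s)$ is analytic in it. Therefore $\n P(s,x)$ is parallel to $x-x_i$ throughout $\O\setminus\overline E$, for each $i$. If $n\geq2$, then $\n P(s)$ vanishes in $\O\setminus\overline E$ outside of a line, and $P(s)$ is constant in $\O\setminus\overline E$. This is impossible, since $P(s)$ is positive in $\O$ and zero on $\partial\O$.

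Hence $n=1$, and $P(s)$ is radial in the largest ball $B(x_1,R)$ contained in $\O$. It vanishes at one point of $\partial B(x_1,R)$, and thus on the whole sphere. This sphere is then contained in $\partial\O$ and, by connectedness, $\O=B(x_1,R)$.
\end{proof}

\section{Proof of Theorem \ref{Th:Gap}}\label{Se:Gap}

\begin{proof}
If either statement fails, there exist horizons $T_k\geq\tau$, initial data $y_{0,k}$, controls $\V_k\in\mathcal M_{T_k}$ and potentials $V_k\in\mathcal M$ such that
\[
J_{T_k}(y_{0,k};\V_k)\geq\Big(1-\frac1k\Big)\max_{\mathcal M_{T_k}}J_{T_k}(y_{0,k};\cdot),\qquad\int_{T_k-\tau}^{T_k}\|\V_k(t)-V_k\|_{L^1}^2\,dt\to0.
\]
Let $y_k$ be the associated states and set
\[
\sigma:=\frac\tau2,\qquad z_k:=\frac{y_k(T_k-\sigma)}{\|y_k(T_k-\sigma)\|_{L^\infty}},\qquad\mathcal W_k:=\V_k(T_k-\sigma+\cdot)\in\mathcal M_\sigma.
\]
We compare $\V_k$ with the controls that coincide with it up to time $T_k-\sigma$. By linearity of the state equation,
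\begin{equation}\label{Eq:DPP}
J_\sigma(z_k;\mathcal W_k)\geq\Big(1-\frac1k\Big)J_\sigma(z_k;\mathcal W)\quad\text{for all }\mathcal W\in\mathcal M_\sigma.
\end{equation}
As $T_k-\sigma\geq\sigma$, Lemma \ref{Le:Unif} shows that a subsequence of $(z_k)$ converges uniformly to some $z\geq\delta/C$. Along a further subsequence, $V_k\rightharpoonup V\in\mathcal M$ weakly-$*$, and so $\mathcal W_k$ converges weakly-$*$ to the static control $V$.

The states associated with $(z_k,\mathcal W_k)$ are bounded in $L^2(0,\sigma;H^1_0)\cap H^1(0,\sigma;H^{-1})$, hence relatively compact in $L^2((0,\sigma)\times\O)$. We can thus pass to the limit in the equation and in \eqref{Eq:DPP}. The static control $V$ is then optimal for the horizon $\sigma$ and the initial datum $z$. By Theorem \ref{Th:Rigid}, $\O$ is a ball, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{Th:Never}: Optimal controls do not rest}\label{Se:Never}

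\subsection{Strategy of proof}

Let $\V$ solve \eqref{PT} and set $E(t):=\{\rho(t)>\mu(t)\}$. We call $t\in(0,T)$ a \emph{regular time} if $\n\rho(t)\neq0$ on $\{\rho(t)=\mu(t)\}$. Regular times form an open set. On this set $|E(t)|=V_0$ and, by \eqref{Eq:Bathtub}, $\V(t)=\1_{E(t)}$ almost everywhere.

\begin{proposition}\label{Pr:Analytic}
For every polynomial $\psi$, the map $t\mapsto\int_{E(t)}\psi$ is real analytic on the set of regular times.
\end{proposition}

\begin{proposition}\label{Pr:Regular}
Under \eqref{Sym}, every $t\in(0,T)$ is regular. In general, for every $t_*>0$ there exists $V_*=V_*(\O,t_*)<|\O|$ such that every $t\in(t_*,T)$ is regular if $V_0>V_*$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{Th:Never}]
Set $t_*:=0$ in the first case. If $\V$ is static on a subinterval of $(t_*,T)$, the two propositions show that all the moments of $E(t)$ are constant on $(t_*,T)$. Then $\V$ is static on $(t_*,T)$, which contradicts Theorem \ref{Th:Rigid}.
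\end{proof}

\subsection{Analyticity in time of the optimal set}

We adapt the parameter trick of Angenent \cite{An}, which was used for free boundaries in \cite{EPS}: we reparametrise time, and prove analytic dependence on the parameter. As our system is forward--backward, we will only show that its linearisation is Fredholm. Its kernel will be removed by finitely many additional equations.

\begin{proof}[Proof of Proposition \ref{Pr:Analytic}]
Fix a regular time $t_0$ and an exponent $q>d+2$.

\underline{1. A fixed reference set.} Let $\Gamma_0:=\{\rho(t_0)=\mu(t_0)\}$, and choose $\xi\in\mathscr C_c^\infty(\O;\R^d)$ with $\xi\cdot\n\rho(t_0)<0$ on $\Gamma_0$. Let $w$ be smooth and close to $\rho(t_0)-\mu(t_0)$ in $\mathscr C^1(\overline\O)$, and let $I=(t_1,t_2)\Subset(0,T)$ be a short interval containing $t_0$. The set $F:=\{w>0\}\Subset\O$ has a smooth boundary $\Sigma$, close to $\Gamma_0$. By the implicit function theorem, the equation
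\[
\rho\big(t,x+r\xi(x)\big)-\mu(t)=w(x)
\]
has a unique small solution $r=r(t,x)$ for $t\in\overline I$ and $x$ in a fixed neighbourhood of $\Gamma_0$. Multiply $r$ by a fixed cut-off function equal to $1$ near $\Gamma_0$. We obtain $\hat\phi\in\mathscr C(\overline I;\mathscr C^1(\overline\O))$, whose norm can be made as small as we wish by the choice of $w$ and $I$.

The map $\mathrm{Id}+\hat\phi(t)\xi$ is a diffeomorphism of $\O$ that sends $F$ onto $E(t)$. The same is true if $\hat\phi(t)$ is replaced by any $\mathscr C^1$-small function with the same values on $\Sigma$. Let $\phi_0$ be the restriction of $\hat\phi$ to $\overline I\times\Sigma$. By parabolic regularity and \eqref{Eq:mu},
\begin{equation}\label{Eq:Holder}
\text{for all $\beta<1$, $\phi_0$ and $\mu$ are $\mathscr C^\beta$ in $t$, and $\phi_0$ is $\mathscr C^{1,\beta}$ in $x$, uniformly.}
\end{equation}

\underline{2. Function spaces.} Define
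\begin{gather*}
W:=W^{1,2}_q(I\times\O),\qquad Z:=W^{1-\frac1{2q},q}(I),\\
X:=L^q\big(I;W^{2-\frac1q,q}(\Sigma)\big)\cap L^q(\Sigma;Z).
\end{gather*}
These are Banach algebras. The space $W$ embeds compactly in $\mathscr C(\overline I;\mathscr C^1(\overline\O))$, and $X$ and $Z$ embed compactly in the spaces of continuous functions. In $X$ and in $Z$ we have the usual product estimate
\begin{equation}\label{Eq:Moser}
\|bf\|\leq C\big(\|b\|_{L^\infty}\|f\|+\|b\|\,\|f\|_{L^\infty}\big).
\end{equation}
The trace $W\to X$ is bounded and has a bounded right inverse $\mathcal E_0$ \cite{LSU,DHP}. By \eqref{Eq:Holder}, $z^*:=(\phi_0,\mu)$ belongs to $X\times Z$.

The function $\hat\phi-\mathcal E_0\phi_0$ vanishes on $I\times\Sigma$, so it is a limit in $\mathscr C(\overline I;\mathscr C^1)$ of smooth functions that vanish there. Adding one of them to $\mathcal E_0\phi_0$, we get $\overline\phi\in W$ with trace $\phi_0$ and small norm in $\mathscr C(\overline I;\mathscr C^1)$.

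Fix $\theta\in\mathscr C_c^\infty(I)$ with $\theta(t_0)=1$, and let $\vartheta_\alpha(t):=t+\alpha\theta(t)$ for small $\alpha\in\R$. Take $\zeta_1,\zeta_2\in\mathscr C_c^\infty(I)$ with $\zeta_1=1$ on $\operatorname{supp}\theta$ and $\zeta_2=1$ on $\operatorname{supp}\zeta_1$. Then
\[
\mathcal E\phi:=\zeta_2\,\mathcal E_0(\zeta_1\phi)+\mathcal E_0\big((1-\zeta_1)\phi\big)
\]
is another right inverse of the trace. If $\phi$ vanishes for $t\notin\operatorname{supp}\theta$, then $\mathcal E\phi$ vanishes at $t_1$ and $t_2$.

\underline{3. An analytic equation.} For small $(\alpha,\phi)\in\R\times X$, set
\begin{gather*}
\Phi:=\mathrm{Id}+(\overline\phi+\mathcal E\phi)\xi,\qquad\mathcal H^\pm:=\pm\partial_t-\vartheta_\alpha'\,(D\Phi)^{-1}(D\Phi)^{-T}:D^2,\\
\mathcal L^\pm Y:=\mathcal H^\pm Y-(\mathcal H^\pm\Phi)\cdot(D\Phi)^{-T}\n Y-\vartheta_\alpha'\1_FY.
\end{gather*}
By the chain rule, $\mathcal L^\pm$ is the pull-back by $\Phi$ of $\pm\partial_t-\vartheta_\alpha'(\Delta+\1_{\Phi(t,F)})$. As a bounded operator from $W$ to $L^q$, it depends analytically on $(\alpha,\phi)$.

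Let $W^+$ (resp. $W^-$) be the space of elements of $W$ that vanish on $\partial\O$ and at $t_1$ (resp. $t_2$). The leading coefficients of $\mathcal L^\pm$ are continuous, and the other ones belong to $L^q$ with $q>d+2$. By \cite[Theorem IV.9.1]{LSU}, $\mathcal L^\pm:W^\pm\to L^q$ is an isomorphism.

We write $\Phi_0$, $\mathcal H_0^\pm$, $\mathcal L_0^\pm$ for these objects at $(\alpha,\phi)=(0,0)$, and we set
\[
Y_0^+:=y(t,\Phi_0),\qquad Y_0^-:=p(t,\Phi_0),\qquad g^\pm:=\xi\cdot(D\Phi_0)^{-T}\n Y_0^\pm.
\]
The functions $g^\pm$ are continuous. For $\e>0$ to be fixed below, choose smooth functions $g_\e^\pm$, vanishing near $\partial\O$, with $\|g^\pm-g_\e^\pm\|_{L^\infty}\leq\e$. Define $Y^\pm=Y^\pm(\alpha,\phi)$ by
\begin{equation}\label{Eq:Y}
\mathcal L^\pm Y^\pm=0,\qquad Y^\pm-Y_0^\pm-g_\e^\pm\,\mathcal E\phi\in W^\pm.
\end{equation}
These are analytic maps with values in $W$, and $Y^\pm(0,0)=Y_0^\pm$.

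Let $j(x,r)$ be the Jacobian of $\Sigma\times\R\ni(x,r)\mapsto x+r\xi(x)$. It is a polynomial in $r$, positive for the values of $r$ under consideration, and
\begin{equation}\label{Eq:Moment}
\int_{\Phi(t,F)}\psi=\int_F\psi+\int_\Sigma\int_0^{(\phi_0+\phi)(t,x)}\psi\big(x+r\xi(x)\big)\,j(x,r)\,dr\,d\mathcal H^{d-1}(x).
\end{equation}
In particular the volume $|\Phi(\cdot,F)|\in Z$ is a polynomial in $\phi$. For $z=(\phi,m)\in X\times Z$, the map
\[
\mathcal G(\alpha,z):=\Big((Y^+Y^-)|_{I\times\Sigma}-\mu-m,\ |\Phi(\cdot,F)|-V_0\Big)\in X\times Z
\]
is therefore analytic near $(0,0)$.

Let $z_\alpha:=z^*\circ\vartheta_\alpha-z^*$, the composition being in the time variable. By \eqref{Eq:Holder} and interpolation, $z_\alpha\to0$ in $X\times Z$ as $\alpha\to0$. For $z=z_\alpha$ we have $\Phi(t,F)=E(\vartheta_\alpha(t))$, and $\Phi=\Phi_0$ at $t_1$ and $t_2$. By uniqueness in \eqref{Eq:Y}, $Y^+=y(\vartheta_\alpha,\Phi)$ and $Y^-=p(\vartheta_\alpha,\Phi)$. Hence
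\begin{equation}\label{Eq:Curve}
\mathcal G(\alpha,z_\alpha)=0.
\end{equation}

\underline{4. The operator $D_z\mathcal G(0,0)$ is Fredholm.} Let $\dot Y^\pm$ be the derivative of $Y^\pm$ at $(0,0)$ in the direction $\phi$, and let $f:=\mathcal E\phi$. Differentiating \eqref{Eq:Y}, we get $\dot Y^\pm-g_\e^\pm f\in W^\pm$ and
\[
\mathcal L_0^\pm\big(\dot Y^\pm-g_\e^\pm f\big)=(g^\pm-g_\e^\pm)\,\mathcal H_0^\pm f+b_\e^\pm\cdot\n f+c_\e^\pm f,
\]
for some $b_\e^\pm,c_\e^\pm\in L^q$. The last two terms define a compact operator from $W$ to $L^q$. It follows that
\[
D_z\mathcal G(0,0)=M_\e+R_\e+\text{a compact operator},\qquad\|R_\e\|\leq C\e,
\]
where $C$ is independent of $\e$ and
\[
M_\e(\phi,m):=\Big(\gamma_\e\phi-m,\ \int_\Sigma j_0\phi\Big),\qquad\gamma_\e:=Y_0^-g_\e^++Y_0^+g_\e^-,\qquad j_0:=j(\cdot,\phi_0)>0.
\]
On $\overline I\times\Sigma$, $\gamma_\e$ converges uniformly to $\xi\cdot\n\rho(t,\Phi_0)<0$. For small $\e$ the operator $M_\e$ is thus invertible: the solution of $M_\e(\phi,m)=(f_1,f_2)$ is
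\[
m=\Big(\int_\Sigma\frac{j_0}{\gamma_\e}\Big)^{-1}\Big(f_2-\int_\Sigma\frac{j_0f_1}{\gamma_\e}\Big),\qquad\phi=\frac{f_1+m}{\gamma_\e}.
\]
The multipliers in these formulas are bounded in $L^\infty$ uniformly in $\e$. By \eqref{Eq:Moser},
\[
\|z\|\leq C\|M_\e z\|+C_\e\|z\|_{L^\infty},
\]
with $C$ independent of $\e$. Fix $\e$ so small that this estimate holds, with doubled constants, for all the operators $M_\e+\sigma R_\e$, $0\leq\sigma\leq1$. The embedding in $L^\infty$ being compact, these operators have closed range and finite-dimensional kernel. By continuity of the index, they are Fredholm. So is $D_z\mathcal G(0,0)$.

\underline{5. Removing the kernel.} For a pair of polynomials $\pi=(\pi_1(t,x),\pi_2(t))$, let $\langle z,\pi\rangle:=\int_{I\times\Sigma}\phi\,\pi_1+\int_Im\,\pi_2$. These linear forms separate points, so finitely many of them, given by $\pi^1,\dots,\pi^n$, separate the points of $\ker D_z\mathcal G(0,0)$. The functions
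\[
\ell_i(\alpha,z):=\big\langle z^*+z,\ \vartheta_\alpha'\,(\pi^i\circ\vartheta_\alpha)\big\rangle-\langle z^*,\pi^i\rangle
\]
are polynomial in $(\alpha,z)$, and a change of variables gives $\ell_i(\alpha,z_\alpha)=0$.

Let $\widehat{\mathcal G}:=(\mathcal G,\ell_1,\dots,\ell_n)$. The operator $D_z\widehat{\mathcal G}(0,0)$ is injective and Fredholm, so it has a bounded left inverse $\Pi$. By the analytic implicit function theorem, the zeros of $\Pi\widehat{\mathcal G}$ near $(0,0)$ form the graph of an analytic function of $\alpha$. By \eqref{Eq:Curve}, this function is $\alpha\mapsto z_\alpha$. Evaluating at $t=t_0$, we see that $\alpha\mapsto\phi_0(t_0+\alpha,\cdot)\in\mathscr C(\Sigma)$ is analytic. Formula \eqref{Eq:Moment}, with $\phi=0$, concludes the proof.
\end{proof}

\subsection{Non-degeneracy of the switch function}

\begin{proof}[Proof of Proposition \ref{Pr:Regular} under \eqref{Sym}]
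We use polarisation \cite{BS}, through an expansion in even and odd parts in the manner of Ginibre \cite{Gi}. Functions on $\O$ are extended by zero, and $S_tf$ stands for $S_t(f|_\O)$. Fix $i$ and $c>0$. Let $U:=\{x_i<c\}$, let $f^\sharp$ be the reflection of $f$ across $\partial U$, and consider the convex cone
\[
\mathcal C:=\{f\in L^1\cap L^\infty(\R^d):\ f\geq|f^\sharp|\text{ a.e. in }U\}.
\]
By \eqref{Sym}, it contains $\1_\O$ and $y_0$. Its elements have non-negative integrals. It is stable under products, and also under convolution with $G_t$, which preserves each of the conditions $f\pm f^\sharp\geq0$ in $U$. By the product formula $S_tf=\lim_n(\1_\O e^{t\Delta/n})^nf$ in $L^2$ \cite{Kato}, it is stable under $S_t$.

In particular, $v:=S_t1-(S_t1)^\sharp$ is non-negative in $U$. For $t>0$ it is positive in $(U\cap\O)\setminus\O^\sharp$ and caloric in $U\cap\O^\sharp\subset\O$. The sections of $\O$ in the direction $e_i$ are centred intervals. Hence, moving from any point of $U\cap\O^\sharp$ in the direction $-e_i$, one leaves this set at a point of $(U\cap\O)\setminus\O^\sharp$. The strong maximum principle and Hopf's lemma give, for $t>0$,
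\begin{equation}\label{Eq:Strict}
v>0\ \text{ in }U\cap\O,\qquad\partial_iS_t1<0\ \text{ on }\partial U\cap\O.
\end{equation}

Write $\V=k_0+k_1-k_2$, where $k_0:=\frac12(\V+\V^\sharp)$, and where $k_1,k_2$ are the odd extensions of the positive and negative parts of $\frac12(\V-\V^\sharp)|_U$. For a.e. $t$, these three functions belong to $\mathcal C$. The function $\widetilde\V:=k_0+k_1+k_2$ equals $\max(\V,\V^\sharp)$ in $U$ and $\min(\V,\V^\sharp)$ outside of $U$, so that $\widetilde\V\in\mathcal M_T$.

We insert these decompositions in the absolutely convergent Duhamel series
\[
y(T)=\sum_{n\geq0}\ \int_{0<t_1<\dots<t_n<T}S_{T-t_n}\V(t_n)S_{t_n-t_{n-1}}\cdots\V(t_1)S_{t_1}y_0.
\]
Every term built from $k_0,k_1,k_2$ lies in $\mathcal C$, and so has a non-negative integral. The expansions for $\V$ and $\widetilde\V$ differ only by the sign of the terms with an odd number of factors $k_2$. Keeping the first of these terms, and setting $\rho_0(t):=(S_ty_0)(S_{T-t}1)$, we obtain
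\[
0\geq J_T(y_0;\widetilde\V)-J_T(y_0;\V)\geq2\int_0^T\!\!\int_Uk_2\,(\rho_0-\rho_0^\sharp).
\]
By \eqref{Eq:Strict}, $\rho_0>\rho_0^\sharp$ in $U\cap\O$, and $k_2=0$ in $U\setminus\O$. Hence $k_2=0$, that is, $\V(t)\in\mathcal C$ for a.e. $t$.

The Duhamel series now show that $y(t)$ and $p(t)-S_{T-t}1$ belong to $\mathcal C$ for every $t\in(0,T)$. On $\partial U\cap\O$ we thus have $\partial_iy\leq0$ and $\partial_ip\leq\partial_iS_{T-t}1<0$, whence $\partial_i\rho<0$. This holds for all $i$ and all $c>0$, and the same argument applies to the half-spaces $\{x_i>-c\}$. The origin is therefore the only critical point of $\rho(t)$ in $\O$, and it is its unique maximum point. Since $|\{\rho(t)\geq\mu(t)\}|>0$, we have $\rho(t,0)>\mu(t)$, and $t$ is regular.
\end{proof}

For large volumes the free boundary is close to $\partial\O$, where Hopf's lemma applies. This idea is used for elliptic problems in \cite{CMP}. Here we must also control the boundary layer of $p$ as $t\to T$. Near $\partial\O$, define $Q[v]:=\delta\,\n\delta\cdot\n v/v$. The next lemma is proved in the Appendix.

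\begin{lemma}\label{Le:Layer}
For every $t_*>0$ there exists $\delta_0=\delta_0(\O,t_*)>0$ such that, for any $T$, $y_0$, $V_0$ and $\V\in\mathcal M_T$,
\[
Q[y(t)]\geq\tfrac12\quad\text{and}\quad Q[p(t)]\geq-\tfrac14\quad\text{in }\{0<\delta\leq\delta_0\},\text{ for all }t\in(t_*,T).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{Pr:Regular} for large volumes]
Let $t\in(t_*,T)$. Since $Q[\rho]=Q[y]+Q[p]$, the function $\rho(t)$ has no critical point in $\{0<\delta\leq\delta_0\}$. Let $\hat\rho:=\rho(t)/(\|y(t)\|_{L^\infty}\|p(t)\|_{L^\infty})$. We have
\[
c_1\delta^2\leq\hat\rho\leq C_1\delta,
\]
with positive constants that depend only on $\O$ and $t_*$. This follows from Lemma \ref{Le:Unif} and, when $T-t\leq1$, from $S_11\leq p(t)\leq e$.

If $\rho(t,x)=\mu(t)$ at a point where $\delta(x)>\delta_0$, then $A:=\{C_1\delta<c_1\delta_0^2\}\cap\O$ is contained in $\{\rho(t)<\mu(t)\}$. This forces $|A|\leq|\O|-V_0$. It suffices to take $V_*:=|\O|-|A|$.
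\end{proof}

\section{Conclusion}

For problem \eqref{PT}, the ball is the only domain in which static resources can be optimal. In every other domain, moving them yields a relative gain that persists as $T\to\infty$.

We have answered \eqref{Q3} only under the hypotheses of Theorem \ref{Th:Never}. In a general domain other than a ball, Theorem \ref{Th:Rigid} and Proposition \ref{Pr:Analytic} show that a maximal interval of rest must end before $T$, at a time that is not regular. We do not know whether this can happen.

\appendix
\section{Proof of technical results}

\begin{proof}[Proof of Lemma \ref{Le:Unif}]
In a bounded $\mathscr C^2$ domain, the kernel of $S_r$ is comparable to $\delta(x)\delta(z)$, uniformly for $r\in[\sigma/2,\sigma]$. This is intrinsic ultracontractivity \cite{DS}, combined with Hopf's lemma for the first eigenfunction. Let $M:=\int_\O v(t-\sigma)\,\delta$. By comparison, $cM\delta\leq v\leq CM\delta$ on $[t-\sigma/2,t]\times\O$. The parabolic $L^q$ estimates, with $q$ large, then give $\|v(t)\|_{\mathscr C^{1,1/2}}\leq CM$.
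\end{proof}

\begin{proof}[Proof of Lemma \ref{Le:Layer}]
If $\hat v$ is as in Lemma \ref{Le:Unif}, integration along the normal gives $\hat v=\delta\,\n\delta\cdot\n\hat v+O(\delta^{3/2})$. Hence $Q[\hat v]=1+O(\delta^{1/2})$, with a constant that depends only on $\O$ and $\sigma$. This proves the estimate on $y$.

Assume that the estimate on $p$ fails. Reversing time, we find solutions $P_k$ of \eqref{Eq:State} with initial datum $1$ and potentials in $[0,1]$, times $s_k>0$ and points $x_k$ such that
\[
\delta(x_k)\to0,\qquad Q[P_k(s_k)](x_k)<-\tfrac14.
\]
By the first part of the proof, $s_k\to0$. Let $l_k:=\max(\delta(x_k),\sqrt{s_k})$. We rescale parabolically by $l_k$ about the point of $\partial\O$ nearest to $x_k$, and rotate so that the inner normal is $e_d$.

The rescaled domains converge locally in $\mathscr C^2$ to $\{x_d>0\}$, and the rescaled potentials tend to $0$ uniformly. The rescaled solutions are uniformly bounded on bounded time intervals. By the $L^q$ estimates, they and their gradients are locally equicontinuous away from the corner $\{s=0,\ x_d=0\}$. They therefore converge there, together with their gradients, to the bounded caloric function with initial value $1$ and boundary value $0$, namely $u=\operatorname{erf}(x_d/2\sqrt s)$.

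Along a subsequence, the rescaled points converge to $(s,he_d)$ with $\max(h,\sqrt s)=1$, which is not in the corner. The quantity $Q$ is scale invariant. Thus $Q[P_k(s_k)](x_k)$ tends to $h\,\partial_du/u\geq0$ if $h>0$, and to $1$ if $h=0$. In both cases we reach a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Al} G. Alessandrini, Matzoh ball soup: a symmetry result for the heat equation, \emph{J. Anal. Math.} 54 (1990).
\bibitem{ALT} A. Alvino, P.-L. Lions, G. Trombetti, Comparison results for elliptic and parabolic equations via Schwarz symmetrization, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990).
\bibitem{An} S. Angenent, Nonlinear analytic semiflows, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990).
\bibitem{BS} F. Brock, A. Yu. Solynin, An approach to symmetrization via polarization, \emph{Trans. Amer. Math. Soc.} 352 (2000).
\bibitem{BF} D. Bucur, I. Fragal\`a, Rigidity for measurable sets, arXiv:2102.12389; Alexandrov theorem for general nonlocal curvatures: the geometric impact of the kernel, arXiv:2202.03180.
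\bibitem{CMS} L. Cavallina, R. Magnanini, S. Sakaguchi, Two-phase heat conductors with a surface of the constant flow property, \emph{J. Geom. Anal.} 31 (2021).
\bibitem{CMP} A. Chambolle, I. Mazari-Fouquer, Y. Privat, Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems, arXiv:2306.14577.
\bibitem{DS} E. B. Davies, B. Simon, Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians, \emph{J. Funct. Anal.} 59 (1984).
\bibitem{DM} M. G. Delgadino, F. Maggi, Alexandrov's theorem revisited, \emph{Anal. PDE} 12 (2019).
\bibitem{DHP} R. Denk, M. Hieber, J. Pr\"uss, Optimal $L^p$-$L^q$-estimates for parabolic boundary value problems with inhomogeneous data, \emph{Math. Z.} 257 (2007).
\bibitem{EPS} J. Escher, J. Pr\"uss, G. Simonett, Analytic solutions for a Stefan problem with Gibbs--Thomson correction, \emph{J. Reine Angew. Math.} 563 (2003).
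\bibitem{FG} T. Faulwasser, L. Gr\"une, Turnpike properties in optimal control: an overview of discrete-time and continuous-time results, arXiv:2011.13670.
\bibitem{FMP} L. Ferreri, I. Mazari-Fouquer, R. Prunier, Unstable free boundary problems in optimal control theory: existence and regularity, arXiv:2605.00694.
\bibitem{Gi} J. Ginibre, General formulation of Griffiths' inequalities, \emph{Comm. Math. Phys.} 16 (1970).
\bibitem{GSZ} M. Gugat, M. Schuster, E. Zuazua, The finite-time turnpike phenomenon for optimal control problems: stabilization by non-smooth tracking terms, arXiv:2006.07051.
\bibitem{KS} H. Kang, S. Sakaguchi, A symmetry theorem in two-phase heat conductors, arXiv:2210.15113.
\bibitem{Kato} T. Kato, Trotter's product formula for an arbitrary pair of self-adjoint contraction semigroups, in \emph{Topics in Functional Analysis}, Academic Press, 1978.
\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov, N. N. Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
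\bibitem{LTZ} G. Lance, E. Tr\'elat, E. Zuazua, Shape turnpike for linear parabolic PDE models, arXiv:1912.02621.
\bibitem{LO} T. Laux, F. Otto, Convergence of the thresholding scheme for multi-phase mean-curvature flow, \emph{Calc. Var. Partial Differential Equations} 55 (2016).
\bibitem{MPS} R. Magnanini, J. Prajapat, S. Sakaguchi, Stationary isothermic surfaces and uniformly dense domains, \emph{Trans. Amer. Math. Soc.} 358 (2006).
\bibitem{MS} R. Magnanini, S. Sakaguchi, Matzoh ball soup: heat conductors with a stationary isothermic surface, \emph{Ann. of Math.} 156 (2002).
\bibitem{Mazari} I. Mazari, Quantitative estimates for parabolic optimal control problems under $L^\infty$ and $L^1$ constraints in the ball: quantifying parabolic isoperimetric inequalities, arXiv:2102.05341.
\bibitem{MRB} I. Mazari, D. Ruiz-Balet, Quantitative stability for eigenvalues of Schr\"odinger operator, quantitative bathtub principle, and application to the turnpike property for a bilinear optimal control problem, \emph{SIAM J. Math. Anal.} 54 (2022).
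\bibitem{TZ} E. Tr\'elat, E. Zuazua, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.
\end{thebibliography}

\end{document}
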